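# The Optimal Convergence Rate at Every Order for Gradient Based Online Optimization Algorithms with Exact Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear gradient based algorithms that exactly track the minimizer of a quadratic cost with condition number $\kappa$, when the minimizer follows a model of degree $n$. For polynomial motion, Wu, Petersen and Shames showed that the convergence rate is at least $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{1/n}$, and attained this value at order $2n$. We determine the optimal rate at every order $n+j$, for every $\kappa$ and every model with modes on the unit circle. It is given by an extremal problem over positive real functions of degree at most $j$. For polynomial motion, $\kappa\ge2$ and $1\le j<n$, the optimal rate is obtained by replacing $n$ in the exponent with $n+\Theta((n-j)/j)$. For a model with $d$ distinct modes, acceleration is possible if and only if $j\ge d$. Below this threshold the optimal rate is $1-\Theta(1/\kappa)$, and we identify its leading constant.

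## I. INTRODUCTION

In online optimization, an algorithm receives one gradient at each time step and must follow a moving minimizer. To remove the steady-state error, it has to contain a model of the motion [3], [4]. A model of degree $n$ takes up $n$ state vectors, and any further states are available for improving convergence. In large problems the number of states, called the order, determines the storage cost. It is therefore natural to ask how much each further state is worth.

Control theory has supplied bounds at two extremes. Building on the link between the heavy ball method and the gain margin problem [5], [6], Wu, Petersen and Shames [1] found the best rate for polynomial motion when the order is unrestricted. Van Scoy and Bianchin [2] proved a larger lower bound at the minimal order $n$, attained it for low-degree models, and proposed the study of additional dynamics. Later work gives convex synthesis conditions for nonquadratic costs [7] and structural lower bounds on the order of convergent algorithms [8]. We know of no earlier determination of the optimal rate at orders strictly between $n$ and $2n$.

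This paper replaces the bound of [1] by the exact optimal rate at each order. The key fact is that $j$ extra states achieve exactly what can be certified by a positive real multiplier of degree $j$. Multipliers for stable segments of polynomials go back to Brockett and Willems [9]; see also [10]. We use their idea of rounding a phase, and our contribution is the degree reduction in Lemma 4. Interpolation with a degree constraint is treated in [11] for functions with values in a half-plane, whereas our functions take values in a slit plane.

Section II sets up the problem, and Section III states and proves the results. Section IV works out explicit cases, and Section V concludes.

## II. PROBLEM FORMULATION AND PRELIMINARY RESULTS

### A. Problem formulation

Let $P(z)=\prod_{i=1}^n(z-\nu_i)$ be a real polynomial with $|\nu_i|=1$, and let $d$ be the number of its distinct roots, called modes. We also write $z$ for the forward shift. Fix $0<m<L$ and $\kappa=L/m$. The costs are
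$$f(x,t)=\tfrac12(x-x^*(t))^T\Delta\,(x-x^*(t))+c(t),$$
where $mI\le\Delta=\Delta^T\le LI$ and $P(z)x^*=0$. Polynomial motion corresponds to $P=(z-1)^n$.

An algorithm of **order** $N$ is a recursion with real coefficients,
$$x(t+1)=\sum_{i=0}^{N-1}a_i\,x(t-i)-\sum_{i=0}^{N-1}\alpha_i\nabla_xf(x(t-i),t-i).\tag{1}$$
The algorithms of [1] have this form with $N=k+1$. Put
$$D=z^N-\sum_i a_iz^{N-1-i},\qquad E=\sum_i\alpha_iz^{N-1-i},\qquad p_\lambda=D+\lambda E .$$
The algorithm **tracks exactly** if $e=x-x^*$ tends to zero for every cost and all initial iterates.

The error satisfies $(D(z)+E(z)\Delta)e=-D(z)x^*$. The right side solves the model equation, and no nonzero solution of that equation tends to zero. Hence tracking is exact if and only if $P$ divides $D$ and
$$r:=\max\{|z|:\ p_\lambda(z)=0,\ m\le\lambda\le L\}<1 .$$
As in [1], $r$ is the **convergence rate**. Let $r_j$ be the infimum of $r$ over exactly tracking algorithms of order $n+j$.

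### B. The known bounds

The static heavy ball and gradient descent rates are
$$\rho_{\rm HB}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \rho_{\rm GD}=\frac{\kappa-1}{\kappa+1}.$$
For polynomial motion, [1] proves $r_j\ge\rho_{\rm HB}^{1/n}$ for all $j$, with equality at $j=n$. For general $P$, [2] proves $r_0\ge\rho_{\rm GD}^{1/n}$.

### C. Preliminary results

Let $\mathbb D$ be the open unit disc and $\mathbb T$ its boundary. Integrals with no stated measure, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to normalized arc length on $\mathbb T$. The degree of a rational function is its number of poles on the Riemann sphere. We write $F\equiv H\pmod\Theta$ if $F-H$ vanishes at the zeros of $\Theta$ with at least their multiplicities.

A function $H$ is **positive real** (PR) if it is analytic in $\mathbb D$, real on $(-1,1)$, and satisfies $\operatorname{Re}H\ge0$. It then has the form
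$$H(w)=\int\frac{\zeta+w}{\zeta-w}\,d\mu_H(\zeta),$$
where $\mu_H$ is a positive, conjugation-invariant measure of mass $H(0)$. We call $H$ **lossless** if $\mu_H$ has finite support, in which case $H(1/w)=-H(w)$. Every rational PR function is the sum of a lossless function and a PR function analytic on $\overline{\mathbb D}$.

We use the Nevanlinna–Pick theorem with multiplicities in its positive real form [12].

**Lemma 1.** *Let $\Theta$ be a Blaschke product of degree $k$. Let $H$ be analytic in $\mathbb D$, with $\operatorname{Re}H$ the Poisson integral of a finite real measure $\mu$. There is an analytic $F$ with $\operatorname{Re}F\ge0$ and $F\equiv H\pmod\Theta$ if and only if the form $\int|y|^2d\mu$ is nonnegative on $H^2\ominus\Theta H^2$. If the form is also singular, then $F$ is unique, rational of degree at most $k-1$, and imaginary on $\mathbb T$.*

For $\rho\in(0,1)$, define the real Blaschke product
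$$B(w)=\prod_{i=1}^n\frac{\rho-\bar\nu_iw}{1-\rho\bar\nu_iw},\qquad B(0)=\rho^n .$$
A real rational function $S$ is **admissible** if it maps $\mathbb D$ into $\mathbb C\setminus(-\infty,0]$ and $S\equiv1\pmod B$.

**Lemma 2.** *An exactly tracking algorithm of order $N$ and rate at most $\rho$ exists if and only if some admissible $S$ of degree at most $N$ has $S(0)\ge\kappa$.*

*Proof.* Given the algorithm, put $z=\rho/w$ and
$$S(w)=\kappa\frac{p_m(z)}{p_L(z)}=1+(\kappa-1)\frac{D(z)}{p_L(z)}.\tag{2}$$
No convex combination of $p_m$ and $p_L$ vanishes in $|z|>\rho$. So $S$ is admissible, and $S(0)=\kappa$.

Conversely, let $\kappa'=S(0)\ge\kappa$. Write $S(\rho/z)=\kappa'A(z)/C(z)$ with coprime monic polynomials of equal degree, and set
$$D=\frac{\kappa'A-C}{\kappa'-1},\qquad E=\frac{A-D}{m}.\tag{3}$$
Then $D$ is monic and divisible by $P$, and $\deg E<\deg D$. Also $p_m=A$ and $p_{\kappa'm}=C$. For $\lambda\in[m,L]$, the polynomial $p_\lambda$ is a convex combination of $A$ and $C$, so it has no zero in $|z|>\rho$. Multiplying $D$ and $E$ by a power of $z$ brings the order to $N$. ∎

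## III. MAIN RESULTS

Let $\mathcal K=H^2\ominus wBH^2$. Explicitly, $\mathcal K$ consists of the functions $q(w)/\prod_i(1-\rho\bar\nu_iw)$ with $q$ a polynomial of degree at most $n$. For a PR function $H$, consider the least squares problem
$$\Lambda(H)=\min\Big\{\int|y|^2d\mu_H:\ y\in\mathcal K,\ \langle y,1-B\rangle=2\Big\}.\tag{4}$$
Let $\mathcal M_j$ be the set of rational PR functions $M$ of degree at most $j$ with $M(0)=1$.

**Theorem 1.** *Let $j\ge0$ and $0<\rho<1$. An exactly tracking algorithm of order $n+j$ and rate at most $\rho$ exists if and only if*
$$\kappa\le\kappa_j(\rho):=1+\rho^n\max_{M\in\mathcal M_j}\Lambda(M).\tag{5}$$
*The optimal rate $r_j$ is attained, and it is the least $\rho$ satisfying (5).*

**Corollary 1.** *For every model, $r_0=\rho_{\rm GD}^{1/n}$. Moreover $r_j\ge\rho_{\rm HB}^{1/n}$, with equality if and only if $j\ge n$.*

The two endpoint values are those of [2] and [1]. They also correspond to the classical sector and gain margins of [13] and [6]. The next theorem quantifies the intermediate orders in the setting of [1].

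**Theorem 2.** *Let $P=(z-1)^n$. The rate $\rho$ of any exactly tracking algorithm of order $n+j$ satisfies*
$$\rho_{\rm HB}^2\le\rho^{2n}\Big(1-\frac1{2(n+1)}\sum_{k=j+1}^n\frac{1-\rho^2}{1-2\rho\cos\frac{k\pi}{n+1}+\rho^2}\Big).\tag{6}$$
*If $1\le j<n$ and $\kappa\ge2$, then $r_j=\rho_{\rm HB}^{1/(n+\delta)}$ with*
$$\frac1{48}\cdot\frac{n-j}{j}\le\delta\le35\cdot\frac{n-j}{j}.\tag{7}$$
*The upper bound on $\delta$ holds for all $\kappa>1$.*

Discarding the sum in (6) gives the main theorem of [1].

For general models, a shortage of states changes the power of $\kappa$. Define
$$\eta_j=\inf_M\sum_{i=1}^n\frac1{\operatorname{Re}M(\nu_i)},$$
where $M\in\mathcal M_j$ is analytic with positive real part on $\overline{\mathbb D}$. In particular, $\eta_0=n$.

**Theorem 3.** *Fix $P$ and $j$, and let $\kappa\to\infty$. If $j<d$, then $\eta_j>0$ and*
$$r_j=1-\frac{2+o(1)}{\eta_j\,\kappa}.$$
*If $j\ge d$, then $r_j=1-\Theta(\kappa^{-1/2})$.*

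The proofs rest on two lemmas.

**Lemma 3.** *Let $H$ be PR. As $F$ ranges over the PR functions with $F\equiv H\pmod B$, the values $F(0)$ fill a compact interval with right endpoint $H(0)+\rho^n\Lambda(H)$. Each endpoint is attained by a lossless function of degree at most $n$.*

*Proof.* The conditions $F\equiv H\pmod B$ and $F(0)=H(0)+t$ together say that $F\equiv H+t\rho^{-n}B\pmod{wB}$. Any solution can be made real by averaging it with $\overline{F(\bar w)}$.

The map $(Jy)(w)=B(w)y(1/w)$ is a linear involution of $\mathcal K$. It preserves $\int|y|^2d\mu_H$, and $\langle y,B\rangle=(Jy)(0)$. Put $y_\pm=(y\pm Jy)/2$. Since $B\bar y$ extends analytically to $\mathbb D$,
$$\operatorname{Re}\int B|y|^2=\operatorname{Re}\big(y(0)\overline{(Jy)(0)}\big)=|y_+(0)|^2-|y_-(0)|^2 .$$
The form in Lemma 1 is therefore
$$\Big(\int|y_+|^2d\mu_H+t\rho^{-n}|y_+(0)|^2\Big)+\Big(\int|y_-|^2d\mu_H-t\rho^{-n}|y_-(0)|^2\Big).$$
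The functions $1\pm B$ lie in the two eigenspaces of $J$ and are nonzero at $0$. Hence the feasible $t$ form a compact interval containing $0$. Since $\langle y,1-B\rangle=2y_-(0)$, its right endpoint is $\rho^n\Lambda(H)$. The form is singular at both endpoints, so the last claim follows from Lemma 1. ∎

**Lemma 4.** *Let $S$ be admissible of degree at most $n+j$, with $S(0)>1$. Assume that $S$ maps $\overline{\mathbb D}$ into $\mathbb C\setminus(-\infty,0]$, and that $S\ne1$ on the circles $|w|=1$ and $|w|=1/\rho$. Then $S(0)\le1+\rho^n\Lambda(M)$ for some $M\in\mathcal M_j$.*

*Proof. Step 1: write $S$ as a ratio of PR functions with the same real part on $\mathbb T$.*

Let $W=(S+1)/(S-1)$. This function omits $[-1,1]$ on $\overline{\mathbb D}$ and has no pole on $\mathbb T$. It has at least $n$ poles in $\mathbb D$, hence at most $j$ outside.

If $W$ were real on $\mathbb T$, its winding number about $0$ would vanish. This is impossible, because $W$ has poles but no zeros in $\mathbb D$. So $\operatorname{Im}W$ has finitely many zeros on $\mathbb T$.

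Away from these zeros, let $\varphi\in(-\pi/2,\pi/2)$ be the angle for which $We^{-i\varphi}$ is imaginary. It is odd under conjugation of $w$. Let $h$ be analytic in $\mathbb D$, with $h(0)=0$ and with $\operatorname{Im}h$ equal to the Poisson integral of $\varphi$. Put $Z=e^h/W$. Then $Z$ is analytic in $\mathbb D$ and real on $(-1,1)$, and $Z\equiv0\pmod B$.

Near any $\zeta\in\mathbb T$, the function $\varphi$ is real analytic except for a possible step of size $\pm\pi$ at $\zeta$. So $h$ is locally an analytic function plus $\ell\log(1-\bar\zeta w)$, with $\ell\in\{0,\pm1\}$. Thus $Z$ is meromorphic across $\mathbb T$, and it is imaginary there. By reflection, $Z$ is rational, $Z(1/w)=-Z(w)$, and all its poles lie on $\mathbb T$.

For $-1\le t\le1$, set
$$U_t=(W+t)Z=e^h(1+t/W).$$
Since $1+t/W$ omits $(-\infty,0]$, the function $U_t$ has the bounded harmonic argument $\operatorname{Im}h+\operatorname{Arg}(1+t/W)$. On $\mathbb T$, apart from finitely many points, $\operatorname{Re}U_t=|e^h|\cos\varphi$ is positive and independent of $t$. By continuity from $t=0$, the boundary argument stays in $(-\pi/2,\pi/2)$. Hence $U_t$ is PR.

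Separating the lossless parts of $U_{\pm1}$ gives
$$U_{\pm1}=H+Y_\pm,\qquad S=\frac{H+Y_+}{H+Y_-}.$$
The same $H$ occurs in both, because the real parts agree on $\mathbb T$. It is analytic on $\overline{\mathbb D}$, with $\operatorname{Re}H>0$ almost everywhere on $\mathbb T$. Its poles are among the exterior poles of $W$, so $\deg H\le j$.

By assumption, $W(1/w)$ is analytic at the zeros of $B$. Therefore
$$H(1/w)-Y_\pm(w)=-(W(1/w)\pm1)Z(w)\equiv0\pmod B.\tag{8}$$
In particular, $Y_+\equiv Y_-\pmod B$. Also $Y_+(0)>Y_-(0)$, because $S(0)>1$.

*Step 2: pass to extremal interpolants.*

Use Lemma 3 to replace $Y_+$ and $Y_-$ by the lossless functions in their common class modulo $B$ that have the largest and smallest value at $0$, respectively. Keep the names $Y_\pm$. Their degrees are now at most $n$, and (8) still gives $H(1/w)\equiv Y_\pm(w)\pmod B$. The new ratio $\hat S=(H+Y_+)/(H+Y_-)$ is admissible, and $\hat S(0)\ge S(0)$.

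The nonzero function $Y_+-Y_-$ has degree at most $2n$. It vanishes at the $n$ zeros of $B$ and at their reciprocals. So it has no other zeros, and $Y_+$ and $Y_-$ each have $n$ poles, with none in common. Let $f_\pm$ be their denominators, normalized by $f_\pm(0)=1$.

Write $H=h_1/h_2$ with polynomials of degree at most $j$. Over the denominator $h_2f_\pm$, the numerator of $H+Y_\pm$ has degree at most $n+j$. By the congruence in (8), this numerator is divisible by $\prod_i(1-\rho\bar\nu_iw)$. Cancelling the common factors gives
$$\hat S=\frac{e_+f_-}{e_-f_+}\tag{9}$$
with polynomials $e_\pm$ of degree at most $j$.

*Step 3: extract the multiplier.*

As we move counterclockwise on $\mathbb T$, the function $\operatorname{Im}(Y_+-Y_-)$ changes from negative to positive at each zero of $f_+$. It changes in the opposite direction at each zero of $f_-$, and it has no other sign changes. Hence these zeros alternate.

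The harmonic argument of $f_-/f_+$ that vanishes at $0$ has boundary values which are constant between these zeros. They jump by $+\pi$ at the zeros of $f_+$ and by $-\pi$ at the zeros of $f_-$. Since they are odd under conjugation, they equal $\frac\pi2\operatorname{sign}\operatorname{Im}(Y_+-Y_-)$.

On the other hand, $|\arg\hat S|<\pi$ in $\mathbb D$, and on $\mathbb T$
$$\operatorname{Im}\hat S=\frac{\operatorname{Re}H\cdot\operatorname{Im}(Y_+-Y_-)}{|H+Y_-|^2}.$$
So the two boundary arguments have the same sign almost everywhere, and they differ by at most $\pi/2$. Consequently, both
$$F=\hat S(0)f_-/f_+\qquad\text{and}\qquad M=F/\hat S=\hat S(0)e_-/e_+$$
are PR. By (9), $M\in\mathcal M_j$. Since $F\equiv M\pmod B$, Lemma 3 gives $S(0)\le F(0)\le1+\rho^n\Lambda(M)$. ∎

*Proof of Theorem 1.* Every $M\in\mathcal M_j$ is a ratio $h_1/h_2$ of polynomials of degree at most $j$ that equal $1$ at $0$ and have no zeros in $\mathbb D$. Their coefficients are therefore bounded. So $\mathcal M_j$ is compact under locally uniform convergence, and this convergence implies weak convergence of $\mu_M$.

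The functions $y/\langle y,1-B\rangle$ depend continuously on $\rho$ when the numerator $q$ is fixed. Hence $\Lambda$ is upper semicontinuous in $(M,\rho)$. It follows that the maximum in (5) exists and that $\kappa_j$ is upper semicontinuous.

Suppose that (5) holds, and take a maximizer $M$. Lemma 3 gives a lossless $F\equiv M\pmod B$ of degree at most $n$ with $F(0)\ge\kappa$. Then $S=F/M$ is admissible of degree at most $n+j$, and Lemma 2 provides the algorithm.

Conversely, take an algorithm of rate at most $\rho$. Choose $\rho'\in(\rho,1)$ such that no root of $D$ has modulus $\rho'$ or $\rho'^2$. The function (2), formed with $\rho'$, satisfies the hypotheses of Lemma 4. Thus $\kappa\le\kappa_j(\rho')$, and letting $\rho'\downarrow\rho$ proves (5).

Finally, the choice $y=(1-B)/(1-\rho^n)$ in (4) gives $\kappa_j(\rho)\le1+4\rho^n/(1-\rho^n)^2$. Hence $r_j>0$, and upper semicontinuity shows that $r_j$ is attained. ∎

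*Proof of Corollary 1.* For $j=0$ we have $M=1$, and Cauchy–Schwarz gives $\Lambda(1)=4/\|1-B\|^2=2/(1-\rho^n)$. Thus $\kappa_0(\rho)=(1+\rho^n)/(1-\rho^n)$, which is the first claim.

For the function $S$ in (2), put
$$\chi=\frac{\sqrt S-1}{\sqrt S+1}=B\beta .\tag{10}$$
Here $\beta$ is analytic, $|\beta|\le1$, and $\rho_{\rm HB}=\rho^n\beta(0)$. Hence $\rho^n\ge\rho_{\rm HB}$. Equality forces $\beta=1$ identically, so $S=(1+B)^2/(1-B)^2$. This function is admissible and has degree exactly $2n$. ∎

*Proof of Theorem 2.* We use the disc variable $u=(\rho-w)/(1-\rho w)$, and all integrals in this proof are taken in $u$. Then $B=u^n$, the point $w=0$ becomes $u=\rho$, and $\mathcal K$ is the space of polynomials in $u$ of degree at most $n$. Write
$$\Pi(u)=\frac{1-\rho^2}{|1-\rho u|^2},\qquad \varepsilon=\log\frac1\rho,\qquad g=\log\frac1{\rho_{\rm HB}}.$$

*Lower bound.* The argument is a dimension count of the kind used in Hankel approximation [14]. With $\chi$ as in (10), we have
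$$W=\frac{S+1}{S-1}=\frac{\chi+\chi^{-1}}2 .$$
This function has a pole of order at least $n$ at $0$, so $W(1/u)$ has at most $j$ finite poles. We may assume $j<n$. There is then an $(n-j)$-dimensional space $V$ of polynomials $p$ of degree less than $n$ for which $p(u)W(1/u)$ is a polynomial.

On $\mathbb T$ we have $\overline{W(u)}=W(1/u)$, and $u^n\bar p$ is a polynomial vanishing at $0$. Hence, for $p\in V$,
$$\int|p|^2\chi\overline W=\int|p|^2\chi^2=0 .$$
Also, almost everywhere on $\mathbb T$,
$$2\chi\overline W-\chi^2=|\chi|^2+\frac{\chi}{\bar\chi}(1-|\chi|^2).$$
The real part of this expression is at least $2|\chi|^2-1$. It follows that
$$\int|p|^2(1-|\chi|^2)\ge\tfrac12\|p\|^2\qquad(p\in V).\tag{11}$$

Choose a basis $(p_i)$ of $V$ such that the polynomials $(1-\rho u)p_i$ are orthonormal. Bessel's inequality gives $\sum_i|(1-\rho u)p_i|^2\le n+1$ on $\mathbb T$.

On polynomials of degree less than $n$, the form $\|(1-\rho u)p\|^2$ has a tridiagonal Toeplitz matrix. Its eigenvalues are
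$$\lambda_k=1-2\rho\cos\frac{k\pi}{n+1}+\rho^2,\qquad 1\le k\le n .$$
Eigenvalue interlacing therefore gives $\sum_i\|p_i\|^2\ge\sum_{k>j}\lambda_k^{-1}$. Using subharmonicity of $|\beta|^2$ and then (11), we obtain
$$1-\frac{\rho_{\rm HB}^2}{\rho^{2n}}\ge\int(1-|\chi|^2)\Pi\ge\frac{1-\rho^2}{2(n+1)}\sum_{k=j+1}^n\frac1{\lambda_k}.$$
This is (6).

Now let $\kappa\ge2$ and $1\le j<n$. Then $n\ge2$ and $n\varepsilon\le g<1.763$. For $k\ge2$, this gives $2\sinh(\varepsilon/2)\le1.04\,\varepsilon\le1.38\,k/(n+1)$. Hence
$$\frac{1-\rho^2}{\lambda_k}=\frac{2\sinh\varepsilon}{4\sinh^2\frac\varepsilon2+4\sin^2\frac{k\pi}{2(n+1)}}\ge\frac{\varepsilon(n+1)^2}{6k^2}.$$
Since $\sum_{k=j+1}^nk^{-2}\ge\frac1{j+1}-\frac1{n+1}$, inequality (6) yields
$$2g\ge2n\varepsilon+\frac{\varepsilon(n-j)}{12(j+1)} .$$
As $j+1\le2j$, this proves the lower bound in (7).

*Upper bound.* Start from the lossless function
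$$H_0=\frac{1-u^n}{1+u^n}=\frac1n\sum_{\zeta^n=-1}\frac{\zeta+u}{\zeta-u}.$$
Since $1/H_0\equiv H_0\pmod B$, Lemma 3 gives $\rho^n\Lambda(H_0)\ge2/\sinh(n\varepsilon)$.

We keep the poles of $H_0$ nearest to $1$ and replace all the others by a single pole. Let $\ell$ be the largest odd integer not exceeding $j$, and put
$$\Omega=\tan\frac{\pi\ell}{2n},\qquad a=\frac{1-\Omega}{1+\Omega},\qquad G(u)=\frac{1-u}{(1+\Omega)(1-au)}.$$
At $u=e^{i\theta}$ we have
$$\operatorname{Re}G=|G|^2=\frac{\tan^2(\theta/2)}{\tan^2(\theta/2)+\Omega^2},$$
which is at least $1/2$ for $\pi\ell/n\le|\theta|\le\pi$. Define
$$H_1=\frac1n\sum_{\zeta^n=-1,\ |\arg\zeta|<\pi\ell/n}\frac{\zeta+u}{\zeta-u}+11\,G(u).$$
The sum has $\ell-1$ terms, so $H_1$ is PR of degree at most $j$.

We claim that $\Lambda(H_1)\ge\Lambda(H_0)$. In the variable $u$, the measure in (4) is $\Pi$ times the Herglotz measure based at $u=0$. So it suffices to prove, for every $y\in\mathcal K$ and $v=yG/(1-\rho u)$, that
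$$\frac1n\sum_{\zeta^n=-1}|v(\zeta)|^2\le5.5\,\|v\|^2.\tag{12}$$

Split the Taylor coefficients of $v$ into $v'=(v_0,\dots,v_{n-1})$ and $v''=(v_n,v_{n+1},\dots)$. The sequence $v''$ lies in the two-dimensional solution space of the recurrence with characteristic roots $\rho$ and $a$. Let $X$ be the backward shift on this space, which is a contraction in the $\ell^2$ norm.

Since $1\le\ell\le n-1$, we have
$$|a|\le\frac{1-\tan(\pi/2n)}{1+\tan(\pi/2n)}\le e^{-\pi/n}.$$
In dimension two, it follows that
$$\|(I+X^n)^{-1}\|=\frac{\|I+X^n\|}{(1+\rho^n)(1+a^n)}\le\frac2{1-e^{-\pi}}<2.1 .$$
At the points $\zeta^n=-1$, the function $v$ agrees with the polynomial whose coefficients are $v'$ minus the first $n$ entries of $(I+X^n)^{-1}v''$. By the discrete Parseval identity, the left side of (12) is at most
$$(\|v'\|+2.1\|v''\|)^2\le5.41\|v\|^2 .$$
This proves the claim.

At $u=\rho$ we have $H_1\le\tanh(n\varepsilon/2)+11\varepsilon/(2\Omega)$. Normalizing $H_1$ by its value there and using (5) gives
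$$\frac1{\kappa_j(\rho)-1}\le\sinh^2\frac{n\varepsilon}2+\frac{11\varepsilon}{4\Omega}\sinh(n\varepsilon)\le\sinh^2\Big(\frac\varepsilon2\Big(n+\frac{11}{2\Omega}\Big)\Big).$$
The last step uses convexity of $\sinh^2$. Since $1/(\kappa-1)=\sinh^2(g/2)$, Theorem 1 implies $\delta\le11/(2\Omega)$. Finally, $\ell\ge j/2$ and $n-\ell\le2(n-j)$, so
$$\frac1\Omega\le\frac\pi2\cdot\frac{n-\ell}{\ell}\le2\pi\,\frac{n-j}{j}.$$
As $11\pi<35$, the proof is complete. ∎

*Proof of Theorem 3.* We return to the variable $w$, and now write $\varepsilon=1-\rho\to0$. For a mode $\nu$ of multiplicity $n_\nu$, let
$$y_\nu=1-\Big(\frac{\rho-\bar\nu w}{1-\rho\bar\nu w}\Big)^{n_\nu}\in\mathcal K .$$
On $\mathbb T$ we have $|y_\nu|\le2n_\nu\varepsilon/|1-\rho\bar\nu w|$, so $y_\nu=O(\varepsilon)$ away from $\nu$. Moreover,
$$\|y_\nu\|^2=2(1-\rho^{n_\nu}),\qquad\langle y_\nu,1-B\rangle=(1-\rho^{n_\nu})(1+\rho^{n-n_\nu}).$$
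Both quantities are asymptotic to $2n_\nu\varepsilon$. Near $\nu$, we also have $1-B=y_\nu+O(\varepsilon)$.

For fixed $M$ as in the definition of $\eta_j$, Cauchy–Schwarz gives
$$\frac4{\Lambda(M)}\le\int\frac{|1-B|^2}{\operatorname{Re}M}=2\varepsilon\sum_\nu\frac{n_\nu}{\operatorname{Re}M(\nu)}+o(\varepsilon).$$
Hence
$$\liminf_{\rho\to1}\varepsilon\kappa_j(\rho)\ge2/\eta_j.\tag{13}$$

*The case $j<d$.* Take a sequence $\rho\to1$ realizing the upper limit of $\varepsilon\kappa_j(\rho)$, and let $M_\rho$ be maximizers in (5). Along a subsequence, their numerators and denominators converge to polynomials $h_1$ and $h_2$. Put $M=h_1/h_2$.

Let $\mathcal N$ be the set of modes at which $h_2\ne0$. It is nonempty because $j<d$. Near each of these modes, $\mu_{M_\rho}$ has a density that converges uniformly to $\operatorname{Re}M$.

Fix $\tau>0$, and set
$$c_\nu=\frac1{\operatorname{Re}M(\nu)+\tau},\qquad \Sigma=\sum_{\nu\in\mathcal N}n_\nu c_\nu,\qquad y=\sum_{\nu\in\mathcal N}c_\nu y_\nu .$$
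Away from $\mathcal N$ we have $|y|^2=O(\varepsilon^2)$, and each $\mu_{M_\rho}$ has mass one. Therefore
$$\langle y,1-B\rangle=2\varepsilon\Sigma+o(\varepsilon),\qquad\int|y|^2d\mu_{M_\rho}\le2\varepsilon\Sigma+o(\varepsilon).$$
Rescaling $y$ in (4) gives $\limsup\varepsilon\kappa_j(\rho)\le2/\Sigma<\infty$. Together with (13), this shows that $\eta_j>0$.

It remains to compare $\Sigma$ with $\eta_j$. Let $H$ be $M$ with its lossless part removed. Then $H(0)\le1$. Since $h_2$ has at least $d-|\mathcal N|$ zeros on $\mathbb T$, we also have $\deg H\le j-(d-|\mathcal N|)$. For $0<s<1$, the PR function
$$H+\tau+\frac\tau d\sum_{\nu\notin\mathcal N}\frac{\nu+sw}{\nu-sw}$$
thus has degree at most $j$, and its value at $0$ is at most $1+2\tau$. Its real part is at least $1/c_\nu$ at each $\nu\in\mathcal N$. At the other modes, its real part tends to infinity as $s\uparrow1$. Hence $\eta_j\le(1+2\tau)\Sigma$.

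Letting $\tau\downarrow0$ proves that $\varepsilon\kappa_j(\rho)\to2/\eta_j$. Theorem 1 now gives the stated expansion of $r_j$.

*The case $j\ge d$.* For $y\in\mathcal K$ we have $\langle y,B^2\rangle=\rho^n\langle y,B\rangle$ and $\langle y,\bar B\rangle=\rho^ny(0)$. Therefore
$$\langle y,(1-B)|1-B|^2\rangle=(3-\rho^n)\langle y,1-B\rangle .$$
Choose
$$M=\frac1d\sum_\nu\frac{\nu+\rho w}{\nu-\rho w}\in\mathcal M_d,$$
and let $\xi(w)=\min_\nu|\nu-\rho w|$. On $\mathbb T$ we have $|1-B|\le2n\varepsilon/\xi$ and $\operatorname{Re}M\ge\varepsilon/(d\xi^2)$. Cauchy–Schwarz gives
$$\frac{16}{\Lambda(M)}\le\int\frac{|1-B|^6}{\operatorname{Re}M}\le d(2n)^6\varepsilon^5\int\xi^{-4}=O(\varepsilon^2).$$
By Theorem 1, $1-r_j$ is at least a constant multiple of $\kappa^{-1/2}$. Corollary 1 gives the reverse bound. ∎

**Remark.** The maximization in (5) has $2j$ real parameters, whatever the value of $n$. It is a concave problem once the denominator of $M$ is fixed. We do not claim a closed form for the best denominator in general.

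## IV. ILLUSTRATIVE EXAMPLES

**Polynomial motion with one extra state.** Let $P=(z-1)^n$ with $n\ge2$. In the variable $u$, put $s=(1-u)/(1+u)$. Set $c=\sqrt{(n^2-1)/3}$ and $a=n+c$, and define
$$V=\frac{1+u^n}{1-u^n}-\frac1{as},\qquad Y=\frac n{as}+\frac cV\Big(1-\frac1{a^2s^2}\Big).$$
Because $a>n$, the function $V$ is lossless of degree $n$. Near $s=0$,
$$V=\frac c{nas}+\frac{n^2-1}{3n}s+O(s^3),\qquad Y=(n^2+2nc)s+O(s^3).$$
So $Y$ has no pole at $s=0$. It is imaginary on $\mathbb T$, and its poles are those of $1/V$, with residues multiplied by positive numbers. Thus $Y$ is lossless of degree $n$.

Modulo $u^n$ we have $V\equiv1-1/(as)$, and hence $Y\equiv c+1/s$. Therefore $S=(c+1/s)/Y$ is admissible of degree at most $n+1$. Choosing $\rho$ so that $S|_{u=\rho}=\kappa$ and applying (3) gives an algorithm of order $n+1$ with rate at most
$$\rho=1-\frac{2+o(1)}{\sqrt{(n^2+2nc)\,\kappa}} .$$
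Since $\sqrt{n^2+2nc}<1.47\,n$, its time constant $1/\log(1/\rho)$ is asymptotically less than $1.47$ times that of the order-$2n$ algorithm in [1].

For $n=2$, the construction reads
$$\kappa=\frac{1-\rho+\rho^2}{(1-\rho)^2(1+\rho)},\qquad D=(z-1)^2\Big(z-\frac{\rho(2\rho-1)}{2-\rho}\Big),\qquad E=\frac{(z+\rho)^2(z-\rho)-D}{L}.$$
Taking $\rho=0.99$ gives $\kappa\approx4975$ and the following comparison.

| Algorithm | Order | Rate | Time constant |
|---|---|---|---|
| Optimal at minimal order [2] | 2 | 0.9998 | 4975 |
| Construction above | 3 | 0.9900 | 99.5 |
| Optimal at unrestricted order [1] | 4 | 0.9859 | 70.5 |

**Sinusoidal motion.** Let $P=z^2-2z\cos\omega+1$ with $0<\omega\le\pi/2$, so that $n=d=2$. With $s=(1-w)/(1+w)$, every function in $\mathcal M_1$ that is analytic on $\overline{\mathbb D}$ is a convex combination of
$$\frac{1+a}{s+a}\qquad\text{and}\qquad\frac{(1+a)s}{s+a}$$
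for some $a>0$. Maximizing their real parts at $w=e^{i\omega}$ over $a$ gives $\frac12(1+\csc\frac\omega2)$ and $\frac12(1+\sec\frac\omega2)$, respectively. Hence $\eta_1=4/(1+\csc\frac\omega2)$, and
$$1-r_0\sim\frac1\kappa,\qquad1-r_1\sim\frac{1+\csc(\omega/2)}{2\kappa},\qquad1-r_2\sim\frac1{\sqrt\kappa}.$$
A third state therefore gives acceleration for a ramp, but improves only the leading constant for a sinusoid.

## V. CONCLUSIONS

We have determined the optimal rate of exactly tracking linear gradient based algorithms at every order, for quadratic costs and any model with modes on the unit circle. The bound of [1] is attained precisely when the order is at least $2n$, while acceleration first becomes possible at order $n+d$. For polynomial motion with $\kappa\ge2$ and $1\le j<n$ extra states, the relative excess in the time constant is $\Theta(1/j-1/n)$. The best constants in (7), and the corresponding questions for nonquadratic costs, are not settled here.
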